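# Identification and Minimax Theory of Tail Dependence on the Checkerboard Grids of Discrete Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** An identification and minimax theory is developed for the tail copula of a $d$-variate distribution with arbitrary unknown margins. Discrete margins reveal the copula only on a checkerboard grid, and for Poisson, negative binomial or rounded normal data this grid stays coarse in the tail. The checkerboard copula then cannot have a nonzero tail copula. It is shown that the true tail copula can often be recovered all the same, and a necessary and sufficient condition on the grid is given. For rounded measurements the condition obeys a zero–one law governed by an integral of the hazard rates. In particular, tails of order $\exp(-y^\beta)$ permit recovery for almost all units and origins of measurement if and only if $\beta\le d/(d-1)$. Poisson margins permit recovery if and only if their means are distinct. One estimator, which does not know the margins, is consistent whenever recovery is possible and carries a finite-sample confidence band. It attains the minimax exponent for generically rounded Weibull-type tails, and also for geometric margins, where that exponent is the reciprocal of a Diophantine exponent.

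## 1. Introduction

Copulas describe the dependence in a random vector separately from its margins. By the theorem of Sklar (1959), applied to survival functions, every random vector $X=(X_1,\dots,X_d)$ admits a copula $C$ with
$$
\mathbf P(X_1\ge z_1,\dots,X_d\ge z_d)=C\big(\mathbf P(X_1\ge z_1),\dots,\mathbf P(X_d\ge z_d)\big).\tag{1.1}
$$
The tendency of the components to be large together is measured by the tail copula $\Lambda(x)=\lim_{t\downarrow0}C(tx)/t$ and by the tail dependence coefficient $\lambda=\Lambda(1,\dots,1)$.

For continuous margins, nonparametric inference on $\Lambda$ is well developed. Huang (1992) and Schmidt and Stadtmüller (2006) studied the rank-based estimator, and Drees and Huang (1998) found the optimal rate of convergence. Bücher and Dette (2013) justified the multiplier bootstrap, and Bücher et al. (2026) obtained finite-sample linearizations in high dimensions. Choudhury, Das and Ghosh (2026) brought checkerboard copulas into this theory. They interpolate the empirical copula on a uniform $m\times m$ grid and show that the Gaussian tail limit and its bootstrap are unchanged when $m\gg n/\sqrt k$, where $k$ of the $n$ observations are treated as extreme.

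Their work raises a basic question: which grids retain the tail dependence of a copula? The question matters most when the grid cannot be chosen. Counts and rounded measurements determine $C$ only on the product of the ranges of the marginal survival functions, so the copula is not identifiable (Genest and Nešlehová, 2007; Geenens, 2020). The usual responses are to interpolate, which gives the checkerboard copula (Genest, Nešlehová and Rémillard, 2014), or to assume a parametric family (Nasri and Rémillard, 2023).

The closest earlier work on the tail is that of Feidt, Genest and Nešlehová (2010). They show that when the marginal maxima converge, any compatible copula describes the limit of the joint maxima. However, Poisson and negative binomial laws belong to no domain of attraction (Anderson, 1970). Such margins have been handled by letting their parameters change with $n$, as in Coles and Pauli (2001) and in the work just cited. To our knowledge, it has not been determined when the tail copula is identifiable for fixed margins of this kind, or how well it can be estimated.

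Our starting point is that two coarse scales with different spacings can act as one fine scale, as on a vernier. Suppose that $\mathbf P(X_1\ge i)=2^{-i}$ and $\mathbf P(X_2\ge j)=3^{-j}$. Neither grid becomes fine on the logarithmic scale. But $\Lambda$ is homogeneous, so only the ratios $3^{-j}/2^{-i}$ matter, and these remain dense in $(0,\infty)$ as $i,j\to\infty$. With $4^{-j}$ in place of $3^{-j}$ they do not. Incommensurable scales play a similar role in the theory of regular variation (Bingham, Goldie and Teugels, 1987, Chapter 1).

The contributions of this paper hold in every dimension $d\ge2$ and are as follows.

**(A)** The value $\Lambda(x)$ is identified if and only if $x$ is a limiting direction of the grid at the origin. One estimator is consistent in all such cases (Theorem 3.2). Checkerboard interpolation works only under the much stronger condition that each marginal grid becomes fine (Theorem 3.1).

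**(B)** For all margins, the minimax risk is bounded above and below in terms of one geometric quantity. The upper bound is the half-width of a confidence band that is valid for every $n$ (Theorem 3.3).

**(C)** For rounded measurements, and for almost all units and origins, the tail copula is identified if and only if
$$
\int^\infty\prod_{j=1}^d\min\{1,q_j(\tau)\}\,d\tau=\infty .
$$
Here $1/q_j(\tau)$ is the hazard rate of the $j$th variable at its upper $e^{-\tau}$-quantile (Theorem 3.4). Normal margins are exactly critical for $d=2$ and fail for $d\ge3$.

**(D)** For generically rounded tails of order $\exp(-y^\beta)$ with $\beta<d/(d-1)$, the minimax rate is
$$
(\log n)^{1-\frac{d}{\beta(d-1)}+o(1)}.
$$
At $\beta=d/(d-1)$ it is $(\log\log n)^{-1/(d-1)+o(1)}$. For sufficiently heavy tails, rounding does not change the minimax exponent (Theorem 3.5).

**(E)** For Poisson, negative binomial and geometric margins, identifiability is decided for every parameter value. For geometric margins the minimax exponent is found as well (Theorem 3.6).

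We also show, in the bivariate geometric case, that analyticity of $\Lambda$ can restore a polynomial rate (Theorem 3.7). Two exponents are bounded but not determined here: that for Poisson margins, and that for power tails with a small extreme value index.

Section 2 defines the grid and the estimator. Section 3 states the main results, and Section 4 applies them to two testing problems. Lemmas are proved in Appendix A and theorems in Appendix B.

## 2. Checkerboard Grid Construction and Tail Dependence

We treat the upper tail of $X$. The lower tail is obtained by changing signs. Throughout, $|\cdot|$ is the maximum norm, $x_*=\min_jx_j$, and
$$
\Sigma=\{x\in(0,1]^d:|x|=1\}.
$$
Products, exponentials and inequalities of vectors are taken coordinatewise. The letters $c$ and $K$ denote positive constants that may change from line to line, and $\lesssim$, $\asymp$ hide such constants.

### 2.1. Population grid

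Let $s_j(z)=\mathbf P(X_j\ge z_j)$, and let $S_j$ be the set of its positive values. The *grid* is $S=S_1\times\dots\times S_d$. By (1.1), two copulas give the same law of $X$ if and only if they agree on $S$. The checkerboard copula $C^{\#}$ is the multilinear interpolation of $C$ on the product of the closures of the sets $S_j\cup\{0,1\}$.

We call $S_j$ *fine* if, for every $c>1$, it meets $[t,ct]$ for all small $t$. For an integer-valued margin that is unbounded above, this means $\mathbf P(X_j\ge i+1)/\mathbf P(X_j\ge i)\to1$.

Directions are compared by Hilbert's projective distance
$$
h(x,s)=\max_j\log(x_j/s_j)-\min_j\log(x_j/s_j).
$$
The *depth* of $s\in S$ is $-\log|s|$. The set of limiting directions of the grid is
$$
\mathcal D=\big\{x\in\Sigma:\ h(x,s^{(l)})\to0\text{ for some }s^{(l)}\in S\text{ with }|s^{(l)}|\to0\big\}.
$$

### 2.2. Tail copula and minimax risk

A tail copula on $(0,\infty)^d$ is nondecreasing and homogeneous of degree one, and $0\le\Lambda(x)\le x_*$. It is therefore determined by its values on $\Sigma$. Put $m(x,s)=\min_jx_j/s_j$. Since $m(x,s)s\le x\le e^{h(x,s)}m(x,s)s$,
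$$
0\le\Lambda(x)-m(x,s)\Lambda(s)\le x_*\,h(x,s).\tag{2.1}
$$
Given the margins, we say that $\Lambda(x)$ is *identified* if any two copulas that have tail copulas and agree on $S$ give the same value of $\Lambda(x)$.

Rates require the usual second-order condition. Let $\mathcal C_A$ be the class of copulas having a tail copula with
$$
|C(u)-\Lambda(u)|\le|u|\,A(|u|),\qquad u\in(0,1]^d.
$$
No differentiability is assumed. For fixed margins and an i.i.d. sample of size $n$, define
$$
\mathcal R_n(x)=\inf_{T}\sup_{C\in\mathcal C_A}\mathbf E|T-\Lambda(x)|,\qquad
\mathcal R_n=\inf_{T}\sup_{C\in\mathcal C_A}\mathbf E\sup_{x\in\Sigma}|T(x)-\Lambda(x)|.
$$
The estimators $T$ in these infima may use the true margins. The *resolution* of the grid at $x\in\Sigma$, down to level $t$, is
$$
\Delta(x,t)=\min\Big\{x_*,\ \inf_{s\in S,\ |s|\ge t}\big[x_*h(x,s)+A(|s|)\big]\Big\}.
$$

### 2.3. Empirical grid and the estimator

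Let $\hat s_j(z)$ be the proportion of observations with $X_j\ge z_j$, and let $\hat H(z)$ be the proportion with $X\ge z$. Thus $\hat H(z)$ is the value of the empirical checkerboard copula at its node $\hat s(z)$. For $\alpha\in(0,1)$ put
$$
\eta=\frac{\sqrt{\log(2n^d/\alpha)}+\sqrt d}{\sqrt n},\qquad
w(x,z)=x_*h\big(x,\hat s(z)\big)+A\big(|\hat s(z)|\big)+\frac{3(d+1)\eta}{\sqrt{|\hat s(z)|}}.
$$
For $x\in\Sigma$, let $\hat z$ minimize $w(x,z)$ over those $z$ for which all $\hat s_j(z)$ are positive. There are at most $n^d$ distinct candidates. If $w(x,\hat z)<x_*$, set
$$
\hat\Lambda_n(x)=m\big(x,\hat s(\hat z)\big)\,\hat H(\hat z),\qquad w_n(x)=w(x,\hat z).
$$
Otherwise set $\hat\Lambda_n(x)=0$ and $w_n(x)=x_*$.

The estimator searches over all thresholds for a node close to the ray through $x$, and then rescales by homogeneity. Unless a confidence level is prescribed, we take $\alpha=n^{-2}$.

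## 3. Main Results

We use the following conditions on $A$. The first is assumed throughout.

**(C.1)** The function $A:(0,\infty)\to(0,\infty)$ is nondecreasing, $A(0+)=0$, $A(1/4)\ge1$, and $A(2t)\le K_AA(t)$ for all $t$.

**(C.2)** For every $p>0$, $A(t)=O\big((\log(1/t))^{-p}\big)$ as $t\downarrow0$.

The normalization $A(1/4)\ge1$ ensures that $\mathcal C_A$ restricts only the tail. The standard choice $A(t)=(Mt)^\rho$, with $M\ge4$ and $\rho>0$, satisfies both conditions.

### 3.1. Results on arbitrary margins

We first record exactly when interpolation is adequate.

**Theorem 3.1 (Tail of the checkerboard copula).** *Let $C$ have tail copula $\Lambda$. If every $S_j$ is fine, then $C^{\#}$ has tail copula $\Lambda$. If some $S_j$ is not fine, then $C^{\#}$ either has no tail copula or has tail copula zero.*

The first assertion is essentially contained in Feidt, Genest and Nešlehová (2010). The second applies as soon as one margin is geometric, negative binomial, Poisson or rounded normal. The next theorem shows that the information lost by interpolation may still be present in the data.

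**Theorem 3.2 (Identification and consistency).** *Let the margins be arbitrary.*

*(a) For $x\in\Sigma$, the value $\Lambda(x)$ is identified if and only if $x\in\mathcal D$.*

*(b) Let $C$ be any copula with a tail copula, not necessarily in $\mathcal C_A$. Almost surely, $\hat\Lambda_n(x)\to\Lambda(x)$ for all $x\in\mathcal D$. If $\mathcal D=\Sigma$, the convergence is uniform on $\Sigma$.*

**Remark 3.1.** Failure of identification is not confined to special copulas. Suppose that $x\notin\mathcal D$, and that $C$ has a tail copula and a density at least $c|u|^{1-d}$ near the origin in some cone around $x$. The Clayton copula is an example. Then another copula gives the same law of $X$ and a different value of $\Lambda(x)$. This is proved in Section B.2.

**Theorem 3.3 (Confidence band and minimax risk).** *Let the margins be arbitrary and $n\ge2$. The constants below depend only on $d$ and $K_A$.*

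*(a) For every $C\in\mathcal C_A$, with probability at least $1-\alpha$,*
$$
|\hat\Lambda_n(x)-\Lambda(x)|\le w_n(x)\le K\inf_{0<t\le1}\Big\{\Delta(x,t)+\frac{\eta}{\sqrt t}\Big\}\qquad\text{for all }x\in\Sigma.
$$

*(b) For every $x\in\Sigma$,*
$$
c\,\Delta(x,1/n)\le\mathcal R_n(x)\le\sup_{C\in\mathcal C_A}\mathbf E|\hat\Lambda_n(x)-\Lambda(x)|\le K\inf_{0<t\le1}\Big\{\Delta(x,t)+\sqrt{\frac{\log n}{nt}}\Big\}.
$$
*The same bounds hold for the uniform risk, with $\sup_x\Delta(x,\cdot)$ in place of $\Delta(x,\cdot)$.*

When the resolution is of the order of a power of $\log(1/t)$, the choice $t=n^{-1/2}$ makes the two bounds agree up to a constant. Knowing the margins then does not improve the rate.

The lower bound comes from a checkerboard perturbation. Mass is moved from the even to the odd vertices of a box that slides along the ray through $x$. This leaves the margins unchanged, and it is invisible in the data unless the box contains a grid point.

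**Remark 3.2.** If $C\in\mathcal C_{A'}$ with $A'\le K'A$ on $(0,1]$ and $K'\ge1$, the proof bounds the error by $K'w_n(x)$. Hence the single choice $A(t)=4\exp\{-\sqrt{\log_+(1/t)}\}$ attains all the logarithmic rates below, whatever the second-order exponent $\rho>0$.

### 3.2. Results on rounded measurements

Let $Y$ have continuous margins and survival copula $C$. Suppose that we observe
$$
X_j=\lfloor a_jY_j+b_j\rfloor,\qquad j=1,\dots,d,
$$
where $a_j>0$ fixes the unit of measurement and $b_j\in\mathbb R$ the origin. Then (1.1) holds with the same $C$. We assume the following.

**(C.3)** For $\tau\ge\tau_0$, we have $\mathbf P(Y_j\ge Q_j(\tau))=e^{-\tau}$, where $Q_j$ has a continuous derivative $q_j>0$. Moreover $q_j(\tau')\le Kq_j(\tau)$ whenever $|\tau-\tau'|\le1$.

For Weibull margins with shape $\beta$ one has $q_j(\tau)\asymp\tau^{1/\beta-1}$. The same holds with $\beta=1$ for gamma and logistic margins, and with $\beta=2$ for normal margins. Generalized Pareto margins with index $\xi$ have $q_j(\tau)\asymp e^{\xi\tau}$.

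**Theorem 3.4 (Zero–one law for identification).** *Assume (C.3) and put*
$$
I=\int_{\tau_0}^\infty\prod_{j=1}^d\min\{1,q_j(\tau)\}\,d\tau.
$$
*If $I=\infty$, then $\mathcal D=\Sigma$ for Lebesgue almost every $(a,b)$. If $I<\infty$, then $\mathcal D=\emptyset$ for almost every $(a,b)$.*

Thus either the whole tail copula is identified or none of its values is. With Weibull shapes $\beta_1,\dots,\beta_d$, the criterion for identification is
$$
\sum_{j=1}^d(1-1/\beta_j)_+\le1.
$$
For generically rounded normal margins, every bivariate tail copula is therefore identified, while no trivariate tail dependence coefficient is.

The theorem has the form of Khintchine's theorem in metric Diophantine approximation. Its proof adapts the second-moment method of that subject (Cassels, 1957, Chapter VII), and the same argument gives rates.

**Theorem 3.5 (Minimax rates under rounding).** *Assume (C.2) and (C.3), and fix $x\in\Sigma$. For almost every $(a,b)$ the following hold, and $\hat\Lambda_n(x)$ attains each rate.*

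*(a) If $q_j(\tau)\asymp\tau^{1/\beta-1}$ for all $j$, with $0<\beta<d/(d-1)$, then*
$$
\mathcal R_n(x)=(\log n)^{1-\frac d{\beta(d-1)}+o(1)}.
$$

*(b) If the same holds with $\beta=d/(d-1)$, then $\mathcal R_n(x)=(\log\log n)^{-1/(d-1)+o(1)}$.*

*(c) If $q_j(\tau)\asymp e^{\xi\tau}$ for all $j$, $A(t)=(Mt)^\rho$ and $\xi\ge\rho(d-1)/d$, then $\mathcal R_n(x)=n^{-\rho/(2\rho+1)+o(1)}$.*

The exponent in (c) is the one found by Drees and Huang (1998) for continuous data. If instead $0<\xi<\rho(d-1)/d$, put $\rho'=\xi d/(d-1)$. The proof then places $\mathcal R_n(x)$ between $n^{-\rho'+o(1)}$ and $n^{-\rho'/(2\rho'+1)+o(1)}$, and we leave the exact exponent open.

### 3.3. Results on count margins

For the classical count distributions no exceptional null set is needed. For $\omega\in\mathbb R^d$, let $\nu(\omega)$ be the supremum of those $v$ for which $|k\cdot\omega|\le|k|^{-v}$ has infinitely many solutions $k\in\mathbb Z^d$.

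**Theorem 3.6 (Poisson, negative binomial and geometric margins).** *Assume (C.2).*

*(a) Let $X_j$ be Poisson with mean $\mu_j$. Then $\mathcal D=\Sigma$ if and only if $\mu_1,\dots,\mu_d$ are pairwise distinct. In that case, for some $c_d>0$,*
$$
(\log n)^{-1/(d-1)}\lesssim\mathcal R_n\lesssim(\log n)^{-c_d}.
$$

*(b) Let $X_j$ be integer-valued with $\mathbf P(X_j\ge i)\sim c_j\,i^{\gamma_j}e^{-\theta_ji}$, where $c_j,\theta_j>0$. Then $\mathcal D=\Sigma$ if and only if no nonzero $k\in\mathbb Z^d$ satisfies*
$$
\sum_jk_j/\theta_j=\sum_jk_j\gamma_j/\theta_j=0.
$$

*(c) Let $X_j$ be geometric, with $\mathbf P(X_j\ge i)=e^{-\theta_ji}$ for integers $i\ge0$. Suppose that $\omega=(1/\theta_1,\dots,1/\theta_d)$ has rationally independent coordinates. Then*
$$
\liminf_{n\to\infty}\frac{\log(1/\mathcal R_n)}{\log\log n}=\frac1{\nu(\omega)}.
$$
*If $\inf_{k\ne0}|k|^{d-1}|k\cdot\omega|>0$, then $\mathcal R_n\asymp(\log n)^{-1/(d-1)}$.*

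A negative binomial law with size parameter $r_j$ has $\gamma_j=r_j-1$. Two such margins therefore identify the tail copula exactly when $\theta_1/\theta_2$ is irrational or $r_1\ne r_2$. For $d=2$, the number $\nu(\omega)+1$ is the irrationality measure of $\theta_1/\theta_2$, and the last condition in (c) says that this ratio is badly approximable.

The logarithmic rates refer to a class with no smoothness. The logistic, Clayton and Hüsler–Reiss tail copulas are analytic, and analyticity can be exploited without a parametric model.

**Theorem 3.7 (Polynomial rate for analytic tail copulas).** *Let $d=2$ and $A(t)=(Mt)^\rho$, and let the margins be geometric with $\theta_1/\theta_2$ badly approximable. Fix $R\in(0,1]$ and $M_0<\infty$. Consider those $C\in\mathcal C_A$ for which $y\mapsto\Lambda(1,e^y)$ extends to a holomorphic function bounded by $M_0$ on $\{|y|<R\}$. There are $c>0$ and an estimator $\hat\lambda_n$, not depending on the margins, such that $\mathbf E|\hat\lambda_n-\lambda|=O(n^{-c})$ uniformly over these copulas.*

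## 4. Tail Copula Inference: Two Testing Problems

Choudhury, Das and Ghosh (2026), following Bücher and Dette (2013), use the bootstrap to test equality of two tail copulas and the fit of a parametric family. With discrete margins the error also contains the distance from $x$ to the observed directions. The band of Theorem 3.3 includes this term, and it yields tests for both problems.

### 4.1. Equality of two tail copulas

Take two independent samples with copulas in $\mathcal C_A$, and mark quantities of the second by a prime. The margins may differ, and one sample may be continuous while the other is discrete. Reject $H_0:\Lambda=\Lambda'$ if, for some $x\in\Sigma$,
$$
|\hat\Lambda_n(x)-\hat\Lambda'_{n'}(x)|>w_n(x)+w'_{n'}(x).
$$

### 4.2. Goodness of fit

Let $C\in\mathcal C_A$ and let $\mathcal L$ be a family of tail copulas. Reject $H_0:\Lambda\in\mathcal L$ if no member of $\mathcal L$ stays within $\hat\Lambda_n\pm w_n$ on $\Sigma$.

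**Corollary 4.1 (Level and consistency).** *Fix $\alpha\in(0,1)$. For all sample sizes and all margins, these tests have size at most $2\alpha$ and $\alpha$, respectively. The first is consistent if $\Lambda(x)\ne\Lambda'(x)$ for some $x\in\mathcal D\cap\mathcal D'$. The second is consistent if $\mathcal D=\Sigma$ and $\Lambda$ is at positive uniform distance from $\mathcal L$ on $\Sigma$.*

## Appendix

We realize each observation from a vector $U\sim C$ by $X_j=\sup\{y:\mathbf P(X_j\ge y)\ge U_j\}$. Then $\{X_j\ge z_j\}=\{U_j\le s_j(z)\}$.

For $x\in\Sigma$ write $\zeta_j=-\log x_j$, so that $\min_j\zeta_j=0$. We use repeatedly that $h(x,s)\le\delta$ holds if and only if, for some $\tau$,
$$
-\log s_j-\zeta_j\in[\tau,\tau+\delta]\quad\text{for all }j.\tag{A.1}
$$
In that case the depth of $s$ also lies in $[\tau,\tau+\delta]$.

## A. Proofs of Requisite Lemmas

**Lemma A.1.** *For every copula and all margins, there is an event $E$ of probability at least $1-\alpha$ on which, for all $z$ and $j$,*
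$$
\Big|\sqrt{\hat s_j(z)}-\sqrt{s_j(z)}\Big|\le\eta,\qquad\big|\hat H(z)-C(\hat s(z))\big|\le3(d+1)\eta\sqrt{|\hat s(z)|}.
$$

*Proof.* A binomial proportion $\hat p$ with mean $p$ satisfies $\mathbf P(|\sqrt{\hat p}-\sqrt p|>y)\le2e^{-ny^2}$ (Okamoto, 1959). Apply this to the empirical distribution function $C_n$ of the vectors $U$, at the $n^d$ points of $\{1/n,\dots,1\}^d$.

Every $u$ lies between two points of $\{0,1/n,\dots,1\}^d$ at which $C$ differs by at most $d/n$. By monotonicity, $\sup_u|\sqrt{C_n(u)}-\sqrt{C(u)}|\le\eta$ with probability at least $1-\alpha$. This gives the first claim.

On the same event, $|\hat H-C(s)|$ and each $|\hat s_j-s_j|$ are at most $2\eta\sqrt{|\hat s|}+\eta^2$. If $|\hat s|\ge\eta^2$, the second claim follows from $|C(s)-C(\hat s)|\le\sum_j|s_j-\hat s_j|$. Otherwise it follows because $\hat H$ and $C(\hat s)$ both lie in $[0,|\hat s|]$. $\square$

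**Lemma A.2.** *Let $x\in\Sigma$, $0<\delta\le1/2$, $0<p\le x_*/2$ and $0<t'\le1$. There are copulas $C_0,C_1$, with tail copulas $\Lambda_0,\Lambda_1$, that have the following properties.*

*(i) $|\Lambda_1(x)-\Lambda_0(x)|\ge2^{2-d}p\delta$.*

*(ii) If $|u|\le1/4$, then $C_0(u)=\Lambda_0(u)$ and $|C_1(u)-\Lambda_1(u)|\le2p\delta|u|$. If $|u|\le t'/4$, then $C_1(u)=\Lambda_1(u)$.*

*(iii) Let $t\ge0$, and suppose that no $s\in S$ has $t\le|s|\le t'$ and $h(x,s)<2\delta$. Then the laws of $X$ under $C_0$ and $C_1$ are at total variation distance at most $t$.*

*Proof.* Let $P_0$ and $P_1$ be the uniform laws on the vectors $\sigma\in\{-1,1\}^d$ with $\prod_j\sigma_j=1$ and $\prod_j\sigma_j=-1$, respectively. Each $\sigma_j$ is uniform under both laws, and $P_0(\sigma)-P_1(\sigma)=2^{1-d}\prod_j\sigma_j$. For $r>0$ let $B_r=\prod_j[rx_je^{-\delta},rx_je^\delta)$. Summing over $\sigma$ one coordinate at a time gives
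$$
P_0(rxe^{\delta\sigma}\le u)-P_1(rxe^{\delta\sigma}\le u)=(-1)^d2^{1-d}\,\mathbf 1\{u\in B_r\}.\tag{A.2}
$$

For an interval $J\subset(0,1/2]$, define the measure
$$
\pi_J=p\int_0^{1/2}\operatorname{Law}(rxe^{\delta\sigma})\,dr,
$$
where $\sigma\sim P_1$ for $r\in J$ and $\sigma\sim P_0$ otherwise. It lives on $(0,1)^d$ and has mass $p/2\le1/4$. Its one-dimensional margins do not depend on $J$, and their densities are at most $pe^\delta/x_*<1$.

Subtract these margins from Lebesgue measure on $[0,1]$. Let $\kappa$ be a coupling of the $d$ remainders whose first two coordinates are countermonotone. Its mass is at least $3/4>1/4+1/4$, so it gives no mass to $[0,1/4]^d$. The distribution function $C_J$ of $\pi_J+\kappa$ is a copula.

Take $C_0=C_\emptyset$ and $C_1=C_{(0,t'/2]}$, and put
$$
\Lambda_i(u)=p\int_0^\infty P_i(rxe^{\delta\sigma}\le u)\,dr,\qquad i=0,1.
$$
These functions are homogeneous, and only $r\le2|u|$ contributes to the integral. This proves the two equalities in (ii), so $\Lambda_i$ is the tail copula of $C_i$. The set $\{r:u\in B_r\}$ has length at most $2|u|\sinh\delta$, with equality at $u=x$. Together with (A.2), this gives (i) and the inequality in (ii).

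For (iii), note that if $2t<r\le t'/2$, then every $u\in B_r$ has $t\le|u|\le t'$ and $h(x,u)<2\delta$. So $B_r$ misses $S$. By (A.2), $C_1$ agrees on $S$ with $C_J$ for $J=(0,\min\{2t,t'/2\}]$. The total variation distance between $C_J$ and $C_0$ is at most $2pt\le t$. $\square$

**Lemma A.3.** *Assume (C.3) and fix $x\in\Sigma$. Let all $a_j$ and $b_j$ be independent, with $b_j$ uniform on $[0,1]$. Let $a_j$ have a density $f\in C^2(\mathbb R)$ supported in $[a_-,a_+]\subset(0,\infty)$. For $0<\delta\le1$ and $\tau_0+2\le T_1\le T_2-1$, put*
$$
\mu=\frac1\delta\int_{T_1}^{T_2}\prod_{j=1}^d\min\{1,\delta q_j(\tau)\}\,d\tau.
$$
*Let $G$ be the event that some $s\in S$ with depth in $[T_1,T_2]$ has $h(x,s)\le\delta$. Then*
$$
1-K/\mu\le\mathbf P(G)\le K\mu,
$$
*where $K$ does not depend on $\delta$, $T_1$ or $T_2$.*

*Proof.* For $\tau>\tau_0$, we have $e^{-\tau}\in S_j$ if and only if $a_jQ_j(\tau)+b_j\in\mathbb Z$. Put $\tau^{(i)}=T_1+i\delta$ and $y_{ij}=Q_j(\tau^{(i)}+\zeta_j)$. By (C.3), $|y_{i\pm1,j}-y_{ij}|\asymp\delta q_j(\tau^{(i)})$.

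If $G$ occurs, then by (A.1) there is an $i\ge-1$ with $\tau^{(i)}\le T_2$ such that $a_j[y_{ij},y_{i+2,j}]+b_j$ contains an integer for every $j$. For fixed $i$, this has probability at most $K\prod_j\min\{1,\delta q_j(\tau^{(i)})\}$. Summing over $i$ and using (C.3) gives the upper bound.

For the lower bound, consider the indices $i\ge0$ with $\tau^{(i+1)}\le T_2$. Put $\ell_{ij}=\min\{1,c\delta q_j(\tau^{(i)})\}$, with $c$ so small that
$$
\ell_{ij}\le\min\{1,a_-\}\,|y_{i\pm1,j}-y_{ij}|.\tag{A.3}
$$
Let $G_{ij}$ be the event that $a_jy_{ij}+b_j+[0,\ell_{ij})$ contains an integer. It has probability $\ell_{ij}$. Let $N$ count the indices $i$ for which $G_{i1},\dots,G_{id}$ all occur. By (A.1) and (A.3), $N\ge1$ implies $G$. With $p_i=\prod_j\ell_{ij}$, we have $\mathbf EN=\sum_ip_i\asymp\mu$.

Fix $j$ and $i\ne i'$, and put $D=|y_{ij}-y_{i'j}|$. We claim that
$$
\mathbf P(G_{ij}\cap G_{i'j})\le\ell_{ij}\ell_{i'j}\big\{1+K(1+D)^{-2}\big\}.\tag{A.4}
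$$
If $D<1/(2a_+)$, then by (A.3) the two intervals are disjoint and lie in a common interval of length less than one. They cannot both contain an integer.

Now let $D\ge1/(2a_+)$. Modulo one, $a_jy_{ij}+b_j$ is uniform and independent of $a_j$. Also modulo one, $a_jD$ has density at most $1+\sum_{k\ne0}|\hat f(kD)|\le1+KD^{-2}$, where $\hat f$ is the Fourier transform of $f$. This proves (A.4).

Multiply (A.4) over the independent coordinates and use $p_{i'}\le\ell_{i'j}$. This gives
$$
\operatorname{Var}N\le\mathbf EN+K\sum_ip_i\sum_{j=1}^d\sum_{i'}\frac{\ell_{i'j}}{(1+|y_{ij}-y_{i'j}|)^2}.
$$
The intervals $[y_{i'j},y_{i'j}+\ell_{i'j})$ are disjoint and have length at most one. So the innermost sum is at most $K\int(1+|y|)^{-2}dy$. Hence $\operatorname{Var}N\le K\,\mathbf EN$, and Chebyshev's inequality gives $\mathbf P(N=0)\le K/\mu$. $\square$

The next lemma is a known quantitative form of Kronecker's theorem. See Bourgain, Golse and Wennberg (1998) for the resulting filling times of linear flows.

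**Lemma A.4.** *There is a constant $W_d$ with the following property. Let $T,\delta>0$, and suppose that $T|k\cdot\omega|+\delta|k|>W_d$ for all nonzero $k\in\mathbb Z^d$. Then for every $v\in\mathbb R^d$ there are $y\in[0,T]$ and $i\in\mathbb Z^d$ with $|v+y\omega-i|\le\delta$.*

*Proof.* Khintchine's flatness theorem (see Kannan and Lovász, 1988) states that a convex body in $\mathbb R^d$ contains an integer point if, for every nonzero $k\in\mathbb Z^d$, its image under $u\mapsto k\cdot u$ has length greater than a constant $W_d$. For the body $v+[0,T]\omega+[-\delta,\delta]^d$, that length is $T|k\cdot\omega|+2\delta\sum_j|k_j|$. $\square$

**Lemma A.5.** *Define $g(\ell)=1/(1+v)$, where $v>0$ solves $v+\log v=\ell$. Let $c_1,\dots,c_d$ be distinct reals. For all large $L$, all nonzero $k\in\mathbb Z^d$ and all $\varepsilon>0$,*
$$
\operatorname{Leb}\Big\{y\in[1,2]:\Big|\sum_jk_j\,g(Ly-c_j)\Big|\le\varepsilon\Big\}\le K(L^d\varepsilon)^{1/(d-1)}.
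$$

*Proof.* We have $g'=-g^2(1-g)$ and $g(\ell)\sim1/\ell$. By induction, $g^{(r)}$ is a polynomial in $g$ with lowest-order term $(-1)^rr!\,g^{r+1}$. Thus $g^{(r)}(\ell)\sim(-1)^rr!\,\ell^{-r-1}$.

Consider the rescaled divided differences
$$
\phi_r(y)=L^{r+1}g[Ly-c_1,\dots,Ly-c_{r+1}],\qquad0\le r<d.
$$
By the mean value theorem for divided differences, applied to $g$ and its derivatives, $\phi_r\to(-1)^ry^{-r-1}$ in $C^d[1,2]$ as $L\to\infty$. Newton's interpolation formula gives
$$
\sum_jk_j\,g(Ly-c_j)=\sum_{r=0}^{d-1}e_rL^{-r-1}\phi_r(y),\qquad e_r=\sum_jk_j\prod_{i\le r}(c_i-c_j).
$$
The map $k\mapsto(e_r)$ is triangular, and it is invertible because the $c_j$ are distinct. Hence $\max_r|e_r|L^{-r-1}\ge cL^{-d}$.

Let $F$ be the sum divided by this maximum. The Wronskian of $y^{-1},\dots,y^{-d}$ does not vanish on $[1,2]$. So for large $L$, uniformly in $k$ and $y$,
$$
\max_{0\le r<d}|F^{(r)}(y)|\ge c,\qquad\|F\|_{C^d[1,2]}\le K.
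$$
We can therefore split $[1,2]$ into boundedly many intervals, on each of which $|F^{(r)}|\ge c/2$ for one fixed $r<d$.

Let $\varepsilon'<\min\{1,c/2\}$. An interval with $r=0$ misses $\{|F|\le\varepsilon'\}$. On an interval with $r\ge1$, this set has measure at most $K(\varepsilon')^{1/r}$, by van der Corput's sublevel set estimate (Carbery, Christ and Wright, 1999). Thus $\operatorname{Leb}\{|F|\le\varepsilon'\}\le K(\varepsilon')^{1/(d-1)}$. For larger $\varepsilon'$ this bound is trivial, and the lemma follows. $\square$

## B. Proofs of Main Theorems

### B.1. Proof of Theorem 3.1

Suppose that all $S_j$ are fine, and let $c>1$. For small $t$ there is a grid point between $tx/c$ and $tx$, and another between $tx$ and $ctx$. Hence $C(tx/c)\le C^{\#}(tx)\le C(ctx)$. Divide by $t$, let $t\downarrow0$, and then let $c\downarrow1$.

Suppose instead that $S_1$, say, misses $[t_l,ct_l]$ for some $c>1$ and $t_l\downarrow0$. Then $C^{\#}$ is affine in its first argument on these intervals. If it has a tail copula $\Lambda^{\#}$, then $y\mapsto\Lambda^{\#}(y,x_2,\dots,x_d)$ is affine on $[1,c]$ for all $x_2,\dots,x_d$. By homogeneity it is affine on every interval $[y,cy]$, and hence on $(0,\infty)$. It lies between $0$ and $\min\{y,x_2\}$, so it is zero. $\square$

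### B.2. Proof of Theorem 3.2 and Remark 3.1

The functions $x\mapsto C(tx)/t$ are uniformly Lipschitz, so their convergence to $\Lambda$ is uniform on $\Sigma$. That is,
$$
A_C(t):=\sup_{|u|\le t}\frac{|C(u)-\Lambda(u)|}{|u|}\longrightarrow0\qquad(t\downarrow0).
$$
Note also that $m(x,s)\le1/|s|$ for $x\in\Sigma$.

*Part (a).* If $x\in\mathcal D$, then (2.1) gives $\Lambda(x)=\lim_lm(x,s^{(l)})C(s^{(l)})$, which depends on $C$ only through $S$. If $x\notin\mathcal D$, there are $\delta$ and $t'$ such that no grid point has $|s|\le t'$ and $h(x,s)<2\delta$. Lemma A.2 with $t=0$ shows that $\Lambda(x)$ is not identified.

*Part (b).* Work on the event $E$ of Lemma A.1. If a node $\hat s=\hat s(\hat z)$ is used, then (2.1) gives
$$
|\hat\Lambda_n(x)-\Lambda(x)|\le x_*h(x,\hat s)+A_C(|\hat s|)+\frac{3(d+1)\eta}{\sqrt{|\hat s|}}.\tag{B.1}
$$
If no node is used, the error is at most $x_*=w_n(x)$.

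We next show that, for every $s=s(z)\in S$ with $|s|\ge t$,
$$
w_n(x)\le K\big\{x_*h(x,s)+A(|s|)+\eta/\sqrt t\big\}.\tag{B.2}
$$
If $h(x,s)\ge1$, this follows from $w_n(x)\le x_*$. Otherwise $s_*\ge x_*t/e$. If in addition $\sqrt{s_*}<2\eta$, then $w_n(x)\le\sqrt{x_*}\le2\sqrt e\,\eta/\sqrt t$.

In the remaining case, $|\sqrt{\hat s_j/s_j}-1|\le\eta/\sqrt{s_*}\le1/2$ for every $j$, where now $\hat s=\hat s(z)$. Hence all $\hat s_j$ are positive, $|s|/4\le|\hat s|\le4|s|$, and
$$
x_*h(s,\hat s)\le\frac{8x_*\eta}{\sqrt{s_*}}\le\frac{8\sqrt e\,\eta}{\sqrt t}.
$$
The triangle inequality for $h$ and (C.1) bound $w(x,z)$ as required, which proves (B.2). Since $w_n(x)\le x_*$ always holds, we obtain
$$
w_n(x)\le K\big\{\Delta(x,t)+\eta/\sqrt t\big\},\qquad x\in\Sigma,\quad0<t\le1.\tag{B.3}
$$

With $\alpha=n^{-2}$, the event $E$ occurs for all large $n$ almost surely. For $x\in\mathcal D$ we have $\Delta(x,t)\downarrow0$ as $t\downarrow0$, so (B.3) with $t=n^{-1/2}$ gives $w_n(x)\to0$. A selected node satisfies $A(|\hat s|)\le w_n(x)$, which forces $|\hat s|\to0$. Consistency now follows from (B.1).

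If $\mathcal D=\Sigma$, Dini's theorem makes the convergence of $\Delta(\cdot,t)$ uniform on each compact set $\{x\in\Sigma:x_*\ge\varepsilon\}$. Off that set, $\Delta\le\varepsilon$. So the preceding argument is uniform on $\Sigma$.

*Remark 3.1.* Choose $\delta\le1/4$ and $t'$ so that the region $\{u:|u|\le t',\ h(x,u)\le4\delta\}$ misses $S$ and the density bound holds on it. Let $V$ be uniform on $[-\delta,\delta]^d$ and independent of $\sigma\sim P_i$. Put
$$
\pi_i=p\int_0^{t'/2}\operatorname{Law}(rxe^{V+\delta\sigma})\,dr,\qquad i=0,1.
$$
These measures have equal margins, live on that region, and have densities at most $Kp|u|^{1-d}$. For small $p$, subtracting $\pi_0$ from $C$ and adding $\pi_1$ therefore gives a copula. By (A.2), applied with $xe^V$ in place of $x$, it agrees with $C$ on $S$. Its tail copula exists and differs from $\Lambda$ at $x$, because the right side of (A.2) has constant sign. $\square$

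### B.3. Proof of Theorem 3.3

For $C\in\mathcal C_A$ we have $A_C\le A$, so (B.1) and (B.3) give part (a). Both $\hat\Lambda_n(x)$ and $\Lambda(x)$ lie in $[0,1]$. Taking $\alpha=n^{-2}$ thus gives the upper bounds in (b).

For the lower bound, write $\Delta=\Delta(x,1/n)\in(0,x_*]$ and put $\delta=\Delta/(4x_*)$. Let $t'$ be the largest of $1,1/2,1/4,\dots$ with $A(t')\le\Delta/2$. Then $A(2t')>\Delta/2$, and so $A(t'/4)\ge K_A^{-3}\Delta/2$. By the definition of $\Delta$, every $s\in S$ with $1/n\le|s|\le t'$ has $x_*h(x,s)\ge\Delta/2$, that is, $h(x,s)\ge2\delta$.

Apply Lemma A.2 with $t=1/n$ and $p=x_*\min\{1/2,K_A^{-3}\}$. Then $2p\delta\le A(t'/4)$. The inequality defining $\mathcal C_A$ is automatic for $|u|>1/4$, so both copulas belong to $\mathcal C_A$.

By (iii), samples from the two models can be coupled to coincide with probability at least $(1-1/n)^n\ge1/4$. Hence every estimator $T$ satisfies
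$$
\mathbf E_0|T-\Lambda_0(x)|+\mathbf E_1|T-\Lambda_1(x)|\ge\tfrac14|\Lambda_1(x)-\Lambda_0(x)|\ge c\Delta.
$$
Finally, $\mathcal R_n\ge\sup_x\mathcal R_n(x)$. $\square$

### B.4. Proof of Theorem 3.4

It suffices to prove both statements almost surely under the laws of Lemma A.3. Indeed, $f$ can be taken positive on any compact subinterval of $(0,\infty)$, and $S$ depends on $b$ only modulo one. Let $\Sigma_0$ be a countable dense subset of $\Sigma$.

Suppose that $I=\infty$. For fixed $x\in\Sigma_0$, $\delta$ and $T_1$, we have $\mu\to\infty$ as $T_2\to\infty$. By Lemma A.3, almost surely some grid point of depth at least $T_1$ lies within distance $\delta$ of $x$. Letting $\delta\downarrow0$ and $T_1\uparrow\infty$ along sequences gives $\Sigma_0\subset\mathcal D$. Since $\mathcal D$ is closed in $\Sigma$, it equals $\Sigma$.

Suppose that $I<\infty$, and take $\delta=1$. The probability that a grid point of depth at least $T_1$ lies within distance one of $x$ is at most $K\int_{T_1}^\infty\prod_j\min\{1,q_j\}\,d\tau$, which tends to zero. So almost surely no point of $\mathcal D$ lies within distance $1/2$ of a point of $\Sigma_0$. Hence $\mathcal D=\emptyset$. $\square$

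### B.5. Proof of Theorem 3.5

We may assume $\tau_0\ge1$. Let $q(\tau)$ be $\tau^{1/\beta-1}$ or $e^{\xi\tau}$, as appropriate, and put $V(T)=\int_{\tau_0+2}^Tq(\tau)^d\,d\tau$. In each case $V(T)\to\infty$, and for large $T$ we have $q(\tau)^d\lesssim V(T)$ on $[\tau_0+2,T]$.

Choose $v>1$ with $V(T+1)\le vV(T)$ for large $T$. Define $T_l$ by $V(T_l)=v^l$, so that $T_l-T_{l-1}\ge1$ for large $l$. Put
$$
\delta_l^{\pm}=(l^{\pm2}v^{-l})^{1/(d-1)}.
$$
Since $1/d<1/(d-1)$, we have $\delta_l^+q_j\to0$ uniformly on $[\tau_0+2,T_l]$.

In Lemma A.3, the choice $\delta_l^+$ on $[T_{l-1},T_l]$ therefore gives $\mu\asymp l^2$. The choice $\delta_l^-$ on $[\tau_0+2,T_l]$ gives $\mu\lesssim l^{-2}$. By the Borel–Cantelli lemma, for almost every $(a,b)$ and all large $l$:

- some grid point with depth in $[T_{l-1},T_l]$ is within distance $\delta_l^+$ of $x$;
- no grid point with depth in $[\tau_0+2,T_l]$ is within distance $\delta_l^-$ of $x$.

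At depths less than $\tau_0+2$, the term $A(|s|)$ is bounded away from zero. So for large $l$ and $T_l\le T\le T_{l+1}$,
$$
V(T)^{-\frac1{d-1}+o(1)}\le\Delta(x,e^{-T})\le V(T)^{-\frac1{d-1}+o(1)}+A(e^{-T_{l-1}}).\tag{B.4}
$$

In (a), $V(T)\asymp T^{d/\beta-d+1}$ and $T_{l-1}\asymp T$. In (b), $V(T)\sim\log T$ and $T_{l-1}\ge T^c$. In both cases the last term of (B.4) is negligible by (C.2). Theorem 3.3(b), with $t=n^{-1/2}$ in the upper bound, gives the result.

In (c), $V(T)\asymp e^{d\xi T}$ and $T-T_{l-1}$ is bounded. Thus $\Delta(x,t)\le t^{\rho+o(1)}$, and $t=n^{-1/(2\rho+1)}$ gives the upper bound.

For the lower bound in (c), use the construction of Lemma A.2 with $\delta=1/2$, $p=x_*/2$ and $t'=n^{-1/(2\rho+1)}$, and put $\varepsilon=(t')^\rho$. In one model, draw $\sigma$ from $(P_0+P_1)/2$ for all $r$. In the other, change the weight of $P_1$ to $(1+\varepsilon)/2$ for $r\le t'/2$.

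The first copula is homogeneous on $\{|u|\le1/4\}$, and the second differs from it by $\varepsilon(C_1-C_0)/2$. Since $\varepsilon\le A(t'/4)$, both lie in $\mathcal C_A$. Their tail copulas differ at $x$ by at least $c\varepsilon$, while their $\chi^2$ divergence is at most $\varepsilon^2t'=1/n$. Le Cam's two-point bound (Tsybakov, 2009, Theorem 2.2) gives $\mathcal R_n(x)\gtrsim\varepsilon$. $\square$

### B.6. Proof of Theorem 3.6

*A common lower bound.* In (a) and (c), each set $-\log S_j$ has boundedly many points per unit interval. So only $O(\log n)$ grid points satisfy $|s|\ge1/n$ and $h(\mathbf 1,s)\le2$. In logarithmic coordinates, $\{x\in\Sigma:h(\mathbf 1,x)\le1\}$ is the unit ball of a $(d-1)$-dimensional normed space.

By comparison of volumes, this ball contains an $x$ at distance at least $c(\log n)^{-1/(d-1)}$ from all grid points with $|s|\ge1/n$. Since $x_*\ge1/e$, Theorem 3.3 gives $\mathcal R_n\gtrsim(\log n)^{-1/(d-1)}$.

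*Part (a).* If $\mu_1=\mu_2$, then $S_1=S_2$, and the ratios of successive elements of this set diverge. So every $x\in\mathcal D$ has $x_1=x_2$, and $\mathcal D\ne\Sigma$.

Now let the means be distinct. Stirling's formula gives
$$
-\log\mathbf P(X_j\ge i)=H_j(i)+O(1/i),\qquad H_j(y)=y\log\frac{y}{e\mu_j}+\tfrac12\log(2\pi y)+\mu_j.
$$
Let $Q_j$ be the inverse of $H_j$ for large arguments, so that $Q_j(\tau)\sim\tau/\log\tau$. With $v=\log\{Q_j(\tau)/(e\mu_j)\}$ we have
$$
\tau=e\mu_j\,ve^v+O(\log\tau),\qquad H_j'(Q_j(\tau))=1+v+O(\tau^{-1}\log\tau).
$$
With $c_j=1+\log\mu_j$ and $g$ as in Lemma A.5, it follows that
$$
Q_j'(\tau)=g(\log\tau-c_j)+O(\tau^{-1}\log\tau).\tag{B.5}
$$

For large $N$ put $L=\log N$, $T=N^{1/4}$ and $\delta=N^{-1/(8d^2)}$. There are $O(\delta^{-d})$ nonzero integer vectors with $|k|\le W_d/\delta$. Apply Lemma A.5 to each of them with $\varepsilon=W_d/T$. The exceptional sets have total measure
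$$
O\big(\delta^{-d}(L^d/T)^{1/(d-1)}\big)=o(1).
$$
So there is a $\tau\in[N,N^2]$ for which the vector $\omega_j=g(\log\tau-c_j)$ satisfies the hypothesis of Lemma A.4. By (B.5),
$$
Q_j(\tau+y)=Q_j(\tau)+y\omega_j+O(N^{-1/2}),\qquad0\le y\le2T.
$$

Let $x_*\ge1/N$, so that $\zeta_j\le L\le T$. Lemma A.4 gives $y\in[0,T]$ and integers $i_j$ with $i_j=Q_j(\tau+y+\zeta_j)+O(\delta)$. Since $H_j'=O(L)$ in this range,
$$
-\log\mathbf P(X_j\ge i_j)=\tau+y+\zeta_j+O(\delta L).
$$
This is a grid point within distance $O(\delta L)$ of $x$, with depth in $[N/2,2N^2]$. Hence
$$
\sup_{x\in\Sigma}\Delta(x,e^{-2N^2})\lesssim\delta L+A(e^{-N/2})+1/N.
$$
Letting $N\to\infty$ shows that $\mathcal D=\Sigma$. Taking $N=\frac12\sqrt{\log n}$ and applying Theorem 3.3 gives the upper bound on $\mathcal R_n$.

*Part (b).* Put $\omega_j=1/\theta_j$ and $\omega_j'=\gamma_j/\theta_j$. If $y=-\log\mathbf P(X_j\ge i)$, then
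$$
i=\omega_jy+\omega_j'\log y+e_j+o(1)
$$
for a constant $e_j$. By (A.1), $x\in\mathcal D$ if and only if zero is a limit point, in $\mathbb R^d/\mathbb Z^d$ and as $\tau\to\infty$, of
$$
\tau\omega+(\log\tau)\omega'+(\omega_j\zeta_j+e_j)_{j\le d}.
$$
If a nonzero $k\in\mathbb Z^d$ is orthogonal to both $\omega$ and $\omega'$, this requires $\sum_jk_j(\omega_j\zeta_j+e_j)\in\mathbb Z$. That fails for some $x$.

Suppose there is no such $k$, and let $\Gamma$ be the closure of $\mathbb R\omega$ in the torus. By Kronecker's theorem, $\Gamma+[y_0,\infty)\omega'$ is dense for every $y_0$. Given a target point and $\varepsilon>0$, there are therefore arbitrarily large $y$ for which $\Gamma+y\omega'$ comes within $\varepsilon$ of the target.

By compactness, there is an $L$ such that $\{\tau\omega:\tau\in J\}$ is $\varepsilon$-dense in $\Gamma$ for every interval $J$ of length $L$. On $J=[e^y,e^y+L]$ we have $\log\tau=y+o(1)$. So $\tau\omega+(\log\tau)\omega'$ comes within $3\varepsilon$ of the target for arbitrarily large $\tau$. Hence $\mathcal D=\Sigma$.

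*Part (c).* Suppose that $|k\cdot\omega|\ge c|k|^{-v}$ for all $k\ne0$. This holds for every $v>\nu(\omega)$, and it holds for $v=d-1$ under the last assumption of the theorem. Lemma A.4 then applies with $T=\frac14\log n$ and $\delta=KT^{-1/v}$, for large $K$.

For every $x\in\Sigma$ it gives $\tau\in[T,2T]$ and integers $i_j$ with $\theta_ji_j=\tau+\zeta_j+O(\delta)$. So for large $n$ there is an $s\in S$ with
$$
h(x,s)\lesssim(\log n)^{-1/v},\qquad e^{-1}n^{-1/2}\le|s|\le e\,n^{-1/4}.\tag{B.6}
$$
By (C.2) and Theorem 3.3, $\mathcal R_n\lesssim(\log n)^{-1/v}$. With the common lower bound, this proves the last assertion.

Conversely, let $0<v<\nu(\omega)$, and take a large $k$ with $0<|k\cdot\omega|\le|k|^{-v}$. Put $T=1/(8|k\cdot\omega|)$ and $n=\lfloor e^T\rfloor$. Choose an index $l$ with $|k_l|=|k|$. Let $\zeta_l=\theta_l/(2|k|)$ and $\zeta_j=0$ for $j\ne l$, and put $x=e^{-\zeta}$.

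Suppose that a grid point $s=(e^{-\theta_ji_j})_j$ has $|s|\ge1/n$ and $h(x,s)=\delta\le1$. By (A.1), for some $\tau\in[-1,T]$,
$$
k\cdot i=\tau\,k\cdot\omega\pm\tfrac12+O(\delta|k|).
$$
The left side is an integer and $|\tau\,k\cdot\omega|\le1/8$. Hence $\delta\gtrsim1/|k|\gtrsim T^{-1/v}$. Since $x_*\to1$ as $|k|\to\infty$, Theorem 3.3 gives $\mathcal R_n\gtrsim(\log n)^{-1/v}$ for infinitely many $n$. Letting $v\to\nu(\omega)$ in the two bounds completes the proof. $\square$

### B.7. Proof of Theorem 3.7

Write $\phi(y)=\Lambda(1,e^y)$, so that $\lambda=\phi(0)$. Call $z$ admissible if $n^{-2/3}\le|\hat s(z)|\le n^{-1/5}$ and $\hat y(z):=\log\{\hat s_2(z)/\hat s_1(z)\}\in[0,1]$. On the event $E$ of Lemma A.1, every admissible $z$ satisfies
$$
\big|\hat H(z)/\hat s_1(z)-\phi(\hat y(z))\big|\lesssim n^{-\gamma},\qquad\gamma=\min\{\rho/5,1/7\}.
$$

Put $r=R/6$. Let $N$ be the largest positive integer with $8^N\le n^{\gamma/2}$ for which there are admissible $z_1,\dots,z_N$ with
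$$
|\hat y(z_i)-ir/N|\le r/(4N),\qquad i=1,\dots,N.
$$
Interpolate the values $\hat H(z_i)/\hat s_1(z_i)$ at the nodes $\hat y(z_i)$ by a polynomial of degree less than $N$. Let $\hat\lambda_n$ be its value at zero, truncated to $[0,1]$. If there is no such $N$, put $\hat\lambda_n=0$.

Consider the grid points supplied by (B.6), with $v=1$, for the directions $(1,e^y)$, $0\le y\le1$. On $E$ their coordinates are estimated with relative error $O(\eta n^{1/4})=o(1/\log n)$. Hence $N\ge c\log n$ on $E$ for large $n$.

The $i$th Lagrange weight at zero is at most
$$
\prod_{l\ne i}\frac{4l}{|l-i|}=4^{N-1}\binom Ni
$$
in absolute value. So the errors in the interpolated values contribute $O(8^Nn^{-\gamma})=O(n^{-\gamma/2})$.

All nodes lie in $[0,R/3]$, where Cauchy's estimate gives $|\phi^{(N)}|/N!\le M_0(2R/3)^{-N}$. The interpolation remainder at zero is therefore at most $M_02^{-N}$. Since $\mathbf P(E^c)\le n^{-2}$, the result follows. $\square$

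### B.8. Proof of Corollary 4.1

The bounds on the size follow from the coverage statement in Theorem 3.3(a).

For consistency, let $\eta'$ be the value of $\eta$ at level $n^{-2}$. Then $\eta\le\eta'\le2\eta$ for large $n$. On the corresponding event of Lemma A.1, (B.1) and (B.3) hold with $\eta'$ in place of $\eta$.

So, with probability tending to one, the error is at most $2w_n(x)$ for all $x$. Also $w_n(x)\to0$ in probability for $x\in\mathcal D$, uniformly if $\mathcal D=\Sigma$. Under the stated alternatives, both tests therefore reject with probability tending to one. $\square$

## References

Anderson, C. W. (1970). Extreme value theory for a class of discrete distributions with applications to some stochastic processes. *J. Appl. Probab.* 7, 99–113.

Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). *Regular Variation*. Cambridge University Press.

Bourgain, J., Golse, F. and Wennberg, B. (1998). On the distribution of free path lengths for the periodic Lorentz gas. *Comm. Math. Phys.* 190, 491–508.

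Bücher, A., Choi, Y., Effertz, K. and Volgushev, S. (2026). Empirical tail dependence functions in high dimensions: uniform linearizations and inference. arXiv:2604.00585.

Bücher, A. and Dette, H. (2013). Multiplier bootstrap of tail copulas with applications. *Bernoulli* 19, 1655–1687.

Carbery, A., Christ, M. and Wright, J. (1999). Multidimensional van der Corput and sublevel set estimates. *J. Amer. Math. Soc.* 12, 981–1015.

Cassels, J. W. S. (1957). *An Introduction to Diophantine Approximation*. Cambridge University Press.

Choudhury, M., Das, D. and Ghosh, S. (2026). Asymptotic theory of tail dependence and bootstrap for checkerboard copulas. arXiv:2601.10252.

Coles, S. and Pauli, F. (2001). Extremal limit laws for a class of bivariate Poisson vectors. *Statist. Probab. Lett.* 54, 373–379.

Drees, H. and Huang, X. (1998). Best attainable rates of convergence for estimators of the stable tail dependence function. *J. Multivariate Anal.* 64, 25–47.

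Feidt, A., Genest, C. and Nešlehová, J. (2010). Asymptotics of joint maxima for discontinuous random variables. *Extremes* 13, 35–53.

Geenens, G. (2020). Copula modeling for discrete random vectors. *Depend. Model.* 8, 417–440.

Genest, C. and Nešlehová, J. (2007). A primer on copulas for count data. *ASTIN Bull.* 37, 475–515.

Genest, C., Nešlehová, J. G. and Rémillard, B. (2014). On the empirical multilinear copula process for count data. *Bernoulli* 20, 1344–1371.

Huang, X. (1992). *Statistics of Bivariate Extreme Values*. Ph.D. thesis, Erasmus University Rotterdam.

Kannan, R. and Lovász, L. (1988). Covering minima and lattice-point-free convex bodies. *Ann. of Math.* 128, 577–602.

Nasri, B. R. and Rémillard, B. N. (2023). Identifiability and inference for copula-based semiparametric models for random vectors with arbitrary marginal distributions. Preprint.

Okamoto, M. (1959). Some inequalities relating to the partial sum of binomial probabilities. *Ann. Inst. Statist. Math.* 10, 29–35.

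Schmidt, R. and Stadtmüller, U. (2006). Non-parametric estimation of tail dependence. *Scand. J. Statist.* 33, 307–335.

Sklar, A. (1959). Fonctions de répartition à $n$ dimensions et leurs marges. *Publ. Inst. Statist. Univ. Paris* 8, 229–231.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
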